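# Personalized Relaxed Initialization Accelerates Federated Learning: Inconsistency as Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

In *FedInit*, each of $N$ clients sampled out of $C$ starts local training at $w+\beta(w-u_i)$, where $w$ is the global model and $u_i$ is the client's latest local model. This relaxed initialization (RI) works well in experiments, but its published rates are no better than those of *FedAvg*. We prove that RI, with a constant $\beta$ slightly below $N/(C-N)$, is an acceleration scheme. On smooth strongly convex problems with condition number $\kappa$, unmodified *FedInit* replaces the term $\kappa$ in the round complexity of *FedAvg* by $C/N+\sqrt{\kappa C/N}$. It also lowers the cost of client drift from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$ and keeps the linear speedup. Added to *SCAFFOLD*, RI gives the same rate under arbitrary heterogeneity, with stochastic gradients and any number of local steps. These bounds hold up to logarithms when $N/C$ is at most inverse polylogarithmic. No constant $\beta$ gives a better order of convergence exponent, and beyond $N/(C-N)$ the method can diverge. The proof shows that the stale local models line up along one direction, so that their inconsistency stores a momentum.

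## 1 Introduction

Federated learning (FL) trains one model by alternating local steps on a few clients with averaging on a server (McMahan et al., 2017). Sun et al. (2023) and Shen et al. (2026) proposed changing only the starting point of the local steps. Their relaxed initialization needs no extra communication, and it improves both *FedAvg* and *SCAFFOLD* by several points of test accuracy. They also observed that training diverges abruptly once the coefficient $\beta$ passes a threshold.

Their explanation is that RI makes local models more consistent. Their bounds, however, have the order of the *FedAvg* bounds, and they give no theorem for *SCAFFOLD* with RI. How much RI can gain has therefore remained open.

**Motivation.** The descent argument of Shen et al. (2026) discards the average offset $\frac{\beta}{C}\sum_i(w-u_i)$. This average is zero under full participation. Under partial participation most $u_i$ are old, so it points along the recent motion of the global model. It behaves as a momentum with coefficient $(1+\beta)(1-N/C)$, which tends to one as $\beta\uparrow N/(C-N)$.

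This observation alone does not give acceleration. Each client uses its own random version of the momentum, and the versions differ by as much as the momentum itself. Treating these differences as errors caps the speedup at $C/N$. We remove the cap by showing that the differences are almost parallel to the momentum. Their cost can then be charged to curvature that damps the iterates a few rounds later.

The contributions are as follows.

- We prove an accelerated rate for unmodified *FedInit* with client sampling, heterogeneous data and stochastic gradients (Theorem 1). The clients run plain SGD and the server only averages.
- We prove that RI accelerates *SCAFFOLD* without any heterogeneity assumption (Theorem 2). With exact gradients it needs $\widetilde O(C/N+\sqrt{\kappa C/N})$ rounds. With fresh samples it reaches the optimal excess risk after $\widetilde O(C/N+\sqrt{C\kappa})$ rounds (Corollary 2).
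- We show that the convergence exponent and the location of $\beta$ are sharp (Theorem 3). In particular, the earlier convergence theorems need a restriction on $\beta$ that depends on $N/C$.

## 2 Related Work

**Relaxed initialization.** Sun et al. (2023) and Shen et al. (2026) study non-convex and PŁ objectives with $\beta$ below an absolute constant. Sun and Tao (2026) note that a history term must be controlled when $\beta\neq0$. Here that term is the source of the gain. Mitliagkas et al. (2016) observed that staleness induces momentum in expectation for asynchronous SGD.

**Acceleration in FL.** Yuan and Ma (2020) accelerate local SGD with a modified local solver, and Khaled et al. (2025) with server momentum. Both treat identical client distributions and full participation. Under client sampling, the primal-dual methods of Grudzień et al. (2023) and Condat et al. (2023) reach $\widetilde O(C/N+\sqrt{\kappa C/N})$ rounds with exact gradients and sufficiently many local steps. Theorem 2 reaches this order for every number of local steps, together with a linear speedup in the gradient noise. Mangold et al. (2025) ask whether *SCAFFOLD* can combine $\sqrt\kappa$ dependence with linear speedup. Their question concerns the plain method. We obtain both properties once clients are sampled and RI is added.

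**Finite sums.** Methods designed for acceleration attain $\widetilde O(C+\sqrt{C\kappa})$ component gradients (Allen-Zhu, 2017; Zhou et al., 2019), and Lan and Zhou (2018) also allow noise. This order is optimal (Woodworth and Srebro, 2016). For large $N$, minibatch Katyusha needs fewer rounds than our bound, using periodic full gradients. We borrow three ideas:

- the energy of accelerated methods (Nesterov, 2004; Wilson et al., 2021);
- a potential summed over stored points (Zhou et al., 2019);
- the cancellation of variance by Bregman terms (Allen-Zhu, 2017).

The new ingredients are Theorem 4 and Lemma 3.

## 3 Methodology

### 3.1 Preliminaries

We minimize $f=\frac1C\sum_{i=1}^Cf_i$, with minimizer $w^\star$. For an array $b=(b_i)$, we write $\bar b$ for its mean over all clients and $\hat b$ for its mean over the active set $\mathcal N$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

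| Symbol | Definition |
|---|---|
| $p=N/C$ | participation ratio |
| $\eta,\ K,\ \tau=\eta K$ | learning rate, local steps, total local step |
| $u_i^t$ | latest model of client $i$ before round $t$ |
| $a_i^t=w^t-u_i^t$ | offset of client $i$ |
| $\Delta^t=\frac1C\sum_i\lVert a_i^t\rVert^2$ | divergence term |
| $\beta_*=p/(1-p)=N/(C-N)$ | critical coefficient |
| $\theta=(1-p)(\beta_*-\beta)$ | damping |

### 3.2 Relaxed Initialization as Momentum

**Algorithm 1** (*FedInit* and *SCAFFOLD*+RI). Set $u_i=w^0$ and $h_i=0$ for all $i$. For $t=0,\dots,T-1$:

1. Sample a uniform set $\mathcal N$ of $N$ clients, independently of the past.
2. Each $i\in\mathcal N$ sets $x_{i,0}=w^t+\beta(w^t-u_i)$.
3. It runs $x_{i,k+1}=x_{i,k}-\eta(g_{i,k}-h_i+\bar h)$ for $k<K$, where $g_{i,k}$ is a stochastic gradient of $f_i$ at $x_{i,k}$.
4. It stores $u_i\leftarrow x_{i,K}$, and the server sets $w^{t+1}=\frac1N\sum_{i\in\mathcal N}x_{i,K}$.
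5. In *SCAFFOLD*+RI only, each $i\in\mathcal N$ sets $h_i\leftarrow\frac1K\sum_kg_{i,k}$.

Step 5 is Option II of Karimireddy et al. (2020). Let $e_i=x_{i,0}-x_{i,K}$, and let a superscript $+$ denote the next round. Since $w^+=w+\beta\hat a-\hat e$,

$$a_i^+=a_i+\beta\hat a-\hat e-\mathbf 1_{i\in\mathcal N}\big((1+\beta)a_i-e_i\big).\tag{1}$$

Put $v=(1+\beta)\bar a$ and $\hat v=(1+\beta)\hat a$. Averaging over $i$ and using $(1+\beta)(1-p)=1-\theta$ gives

$$\bar u^+=\bar u+p(\hat v-\hat e),\qquad v^+=v-\theta\hat v-(1-\theta)\hat e.\tag{2}$$

The conditional mean of $\hat v$ is $v$. Thus $v$ is a momentum with damping $\theta$, although no machine stores it.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness and convexity).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

**Assumption 2 (Stochastic).** Given the past, $g_{i,k}$ is unbiased with variance at most $\sigma_l^2$. Clients draw their samples independently of each other and of $\mathcal N$.

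**Assumption 3 (Heterogeneity).** For all $w$,
$$\frac1C\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma_g^2+L_g\big(f(w)-f(w^\star)\big).$$

Bounded heterogeneity is the case $L_g=0$. Assumption 1 always implies Assumption 3 with $L_g=4L$ and $\sigma_g^2=\frac2C\sum_i\|\nabla f_i(w^\star)\|^2$. Under interpolation we may therefore take $\sigma_g=0$.

### 4.2 Optimization Analysis

Let $c>0$ be a sufficiently small absolute constant, and fix $\delta\in(0,1)$. Theorems 1 and 2 assume

$$p\le\tfrac13,\qquad 0<\theta\le\tfrac p2,\qquad \theta^2\le c\,p\tau\mu,\tag{3}$$

together with one of two regimes.

- **(A)** $\Lambda=8\log(3CT^2/\delta)$, with $p\Lambda^2\le c$ and $\Lambda^3\tau L\le c$.
- **(B)** $\Lambda=1$, with $\tau L\le c\min\{1,\theta/p^2\}$.

Put $\omega=1/N+\Lambda^3\tau L$. In (A), $\mathcal G$ denotes the event of Theorem 4. It depends only on client sampling and has probability at least $1-\delta$. In (B), $\mathcal G$ is the sure event. We bound

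$$\mathcal E^T=\frac1C\sum_if(u_i^T)-f(w^\star).$$

By convexity, $f(\bar u^T)-f(w^\star)\le\mathcal E^T$ and $f(w^T)-f(w^\star)\le\mathcal E^T/p$. The output $\bar u^T$ can be collected by contacting each client once.

**Theorem 1.** *Under Assumptions 1–3, suppose also that $p\omega\tau L_g\le c\theta$. With $D=f(w^0)-f(w^\star)$ and $\sigma^2=\sigma_l^2/K+\sigma_g^2$, FedInit satisfies*

$$\mathbb E[\mathbf 1_{\mathcal G}\mathcal E^T]\lesssim De^{-\theta T/12}+\frac{p\omega\tau}{\theta}\,\sigma^2.\tag{4}$$

**Theorem 2.** *Under Assumptions 1 and 2, SCAFFOLD+RI satisfies (4) with $\sigma^2=\sigma_l^2/K$ and*
$$D=f(w^0)-f(w^\star)+\frac1{LC}\sum_i\|\nabla f_i(w^0)\|^2.$$

**Corollary 1.** *Let $Q=(\sigma^2/\varepsilon+L_g)/\mu$ for FedInit and $Q=\sigma_l^2/(\mu K\varepsilon)$ for SCAFFOLD+RI. There is an absolute constant $A$ with the following property. Put $\iota=\log(2+AD/\varepsilon)$ and take $\Lambda$ as in (A). If $p\Lambda^2\le c$ and*

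$$T\ge A\iota\left[\frac1p+\Lambda^{3/2}\sqrt{\frac\kappa p}+\frac QN+\Lambda\Big(\frac{\kappa Q}p\Big)^{1/3}\right],\tag{5}$$

*then $\theta=12\iota/T$ and $\tau=\theta^2/(cp\mu)$ give $\mathbb E[\mathbf 1_{\mathcal G}\mathcal E^T]\le\varepsilon$. For every $p\le1/3$, the same choice gives $\mathbb E\mathcal E^T\le\varepsilon$ if (5) holds with $\Lambda=1$ and with $p\kappa$ added inside the bracket.*

The table compares rounds up to logarithms. The first and third rows follow from Karimireddy et al. (2020), whose *SCAFFOLD* bound uses an enlarged server step. In the first two rows we take $L_g\le4L$.

| Method | Rounds |
|---|---|
| *FedAvg*, plain averaging | $\kappa+Q/N+(\kappa Q)^{1/2}$ |
| *FedInit*, Theorem 1 | $1/p+\sqrt{\kappa/p}+Q/N+(\kappa Q/p)^{1/3}$ |
| *SCAFFOLD* | $1/p+\kappa+Q/N$ |
| *SCAFFOLD*+RI, Theorem 2 | $1/p+\sqrt{\kappa/p}+Q/N+(\kappa Q/p)^{1/3}$ |

**Remark 1.** With exact gradients, *SCAFFOLD*+RI has $Q=0$ and needs $\widetilde O(C/N+\sqrt{\kappa C/N})$ rounds. For $N=K=1$ this matches the lower bound for all randomized finite-sum methods up to logarithms. Regime (B) removes the factors $\Lambda$ whenever $\kappa\le(C/N)^3$.

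**Remark 2.** With exact gradients and interpolation, $Q\le4\kappa$. *FedInit* then needs $\widetilde O\big(C/N+\kappa/N+\kappa^{2/3}(C/N)^{1/3}\big)$ rounds, without control variates.

**Remark 3.** For merely convex losses with $L_g=0$, add the penalty $\frac{\varepsilon}{2R_0^2}\|w-w^0\|^2$, where $R_0\ge\|w^0-w^\star\|$. In regime (A), once $T$ exceeds $1/p$ by a logarithmic factor, Corollary 1 gives the error
$$\widet{O}\left(\frac{LR_0^2}{pT^2}+\frac{\sigma R_0}{\sqrt{NT}}+\frac{(L\sigma^2R_0^4/p)^{1/3}}T\right).$$
The drift term of *FedAvg* has order $T^{-2/3}$, and that order is tight (Glasgow et al., 2022).

**Theorem 3.** *Let $f_i(w)=\frac\mu2w^2$ for all $i$, with exact gradients, $w^0\neq0$, $0<\eta\mu<1$, $N<C$ and $\beta\ge0$. For either method put $\varrho=\limsup_t|\mathbb E\bar u^t|^{1/t}$.*

1. *For every $\beta$, $\varrho\ge1-\sqrt{p\tau\mu}$.*
2. *If $\beta<\beta_*$, then $\varrho\ge1-2p\tau\mu/\theta$.*
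3. *If $\beta>\beta_*$, then $\limsup_t|\mathbb Ew^t|^{1/t}>1$ for all sufficiently small $\eta$.*

**Remark 4.** When $\tau\mu\le p$, Theorems 1 and 2 allow $\theta\asymp\sqrt{p\tau\mu}$. Part 1 shows that this exponent has the best possible order. Part 2 shows that $\beta\le\beta_*/2$ gains only a constant factor over the exponent $\tau\mu$ of *FedAvg*.

Part 3 applies, for example, to $N=10$, $C=200$ and $\beta=0.06$. This value satisfies the explicit restrictions on $\beta$ behind Theorem 1 of Sun et al. (2023) and Theorem 1 of Shen et al. (2026). Those results thus need an additional restriction involving $N/C$.

### 4.3 Generalization Analysis

Let $F_i$ be the population risk of client $i$, and let $F=\frac1C\sum_iF_i$. If each local step uses a fresh sample, the theorems apply with $f_i=F_i$ and bound the excess risk directly.

**Corollary 2.** *Suppose the $F_i$ and their sample gradients satisfy Assumptions 1 and 2, and $p\Lambda^2\le c$ with $\Lambda$ as in (A). Let $n=NKT$ be the number of samples used. If $T$ exceeds $C/N+\sqrt{C\kappa}$ by a sufficient polylogarithmic factor, then SCAFFOLD+RI, tuned as in Corollary 1, satisfies*
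$$\mathbb E\big[\mathbf 1_{\mathcal G}\big(F(\bar u^T)-\min F\big)\big]=\widetilde O\Big(\frac{\sigma_l^2}{\mu n}\Big).$$
*FedInit satisfies the same bound when the clients share one distribution.*

**Remark 5.** This is the statistically optimal order. The *FedAvg* bound in the table reaches it only for $T\gtrsim N\kappa$. The gain comes from faster optimization. Indeed, by (2), the point $\bar u+(p/\theta)v$ moves by exactly $-(p/\theta)\hat e$ in each round. On linear losses, RI therefore multiplies the long-run influence of every sample by $p/\theta\ge1$, so it does not improve stability there.

### 4.4 Divergence Term $\Delta^t$

The next theorem describes the inconsistency for an arbitrary local solver. For an inactive client, $e_i^t$ is the update it would have computed.

**Theorem 4.** *Take $\Lambda$ as in (A), with $p\Lambda^2\le c$ and $0\le\beta\le\beta_*$. There are scalars $s_i^t$ with $\bar s^t=1$, determined by the sampling before round $t$, with the following properties. Let $\mathcal G_t$ be the event that $|s_i^l|\le\Lambda$ for all $i$ and $l\le t$. Then $\mathcal G=\mathcal G_T$ has probability at least $1-\delta$. Moreover, the residuals*
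$$r_i^t=a_i^t-s_i^t\bar a^t,\qquad X^t=\frac1C\sum_i\|r_i^t\|^2$$
*satisfy, on $\mathcal G_t$,*
$$\mathbb E_tX^{t+1}\le\Big(1-\frac p2\Big)X^t+O\Big(\frac{\Lambda^2}p\Big)\Big(\frac1C\sum_i\mathbb E_t\|e_i^t\|^2+\theta^2\Delta^t\Big).\tag{6}$$

**Discussion.** Under a steady local update $e$, recursion (2) builds a mean offset of size about $\|e\|/\theta$. The residual allowed by (6) has size only $\Lambda\|e\|/p$. Near the critical coefficient, $\Delta^t$ is therefore large, and almost all of it lies along the direction of progress. This is why we treat inconsistency as kinetic energy.

## 5 Conclusion

Under partial participation, RI turns stale local models into an accelerating momentum, for both *FedAvg* and *SCAFFOLD*. The convergence exponent is the best that a constant $\beta$ can give.

The results have limits. They concern convex objectives and $\eta KL\lesssim1$, and the constants are not optimized. For a fixed ratio $p\le1/3$ and unlimited horizons, we prove acceleration only up to a speedup of order $1/p$. We do not know whether that cap is real. We report no experiments.

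---

## Appendix A. Proof of Optimization

### A.1 Some Notations

Translate so that $w^\star=0$ and $f(w^\star)=0$. Fix a round, omit $t$, and let $\mathbb E$ condition on the past. Let all $C$ clients run their local steps virtually, independently of $\mathcal N$. Then $\mathbb E\hat b=\mathbb E\bar b$ and $\mathbb E\|\hat b\|^2\le\frac1C\sum_i\mathbb E\|b_i\|^2$ for every array independent of $\mathcal N$.

Hidden constants do not depend on $c$, which is chosen last. We use $\beta\le\beta_*\le3p/2\le1/2$, $\tau L\le1$ and $\omega\le2$.

For a convex $L$-smooth function $g$, define
$$B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle,\qquad J_g(x,y)=B_g(x,y)+B_g(y,x).$$
We use two standard facts:

$$\|\nabla g(x)-\nabla g(y)\|^2\le\min\{2LB_g(x,y),\,LJ_g(x,y)\},\tag{7}$$

$$B_g(x+z,y)\le2B_g(x,y)+L\|z\|^2.\tag{8}$$

The second follows from smoothness, Young's inequality and (7).

Let $y=\bar u+v=w+\beta\bar a$ be the mean of all starting points, and let $G=\nabla f(y)$. Define

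$$\begin{aligned}
\mathcal M&=\frac1C\sum_i\max_{k\le K}\mathbb E\|x_{i,k}-x_{i,0}\|^2,\\
\mathcal S&=\frac1{C^2K}\sum_{i,j}\sum_{k<K}\mathbb EB_{f_i}(u_j,x_{i,k}),\\
\mathcal R&=\frac1{CK}\sum_i\sum_{k<K}\mathbb EJ_{f_i}(x_{i,k},y)+\frac1C\sum_i\mathbb EJ_f(x_{i,K},y)+L\mathcal M,\\
\mathcal V&=\frac1C\sum_i\|\nabla f_i(y)-h_i+\bar h-G\|^2+\frac{\sigma_l^2}K,\\
\mathcal W&=\frac1{C^2}\sum_{i,j}\|\nabla f_i(u_j)-\nabla f_i(y)\|^2,\\
\mathcal Z&=\mathcal S+\mathcal R+\tau\|G\|^2.
\end{aligned}$$

Here $\mathcal S$ is the gain from convexity, $\mathcal R$ is the cost of evaluating away from $y$, and $\mathcal V$ is the noise.

### A.2 Some Important Lemmas

**Lemma 1 (Bounded updates).** *We have*

$$\|\mathbb E\hat e-\tau G\|^2\le\tau^2L\mathcal R,\qquad \mathbb E\|\hat e-\tau G\|^2\lesssim\tau^2(L\mathcal R+\mathcal V/N),\tag{9}$$

$$\mathcal M\lesssim\tau(\mathcal Z+\tau\mathcal V),\qquad \theta^2\Delta\lesssim c\tau\mathcal Z,\qquad \mathcal W\lesssim L\mathcal Z.\tag{10}$$

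*Proof.* Write
$$x_{i,0}-x_{i,k}=\eta\sum_{l<k}(G+n_i+\xi_{i,l}+d_{i,l}).$$
Here $n_i=\nabla f_i(y)-h_i+\bar h-G$, the term $\xi_{i,l}$ is the gradient noise, and $d_{i,l}=\nabla f_i(x_{i,l})-\nabla f_i(y)$.

Since $\bar n=0$, sampling without replacement gives $\mathbb E\|\hat n\|^2\le\frac1{NC}\sum_i\|n_i\|^2$. The noises are centered and mutually orthogonal in mean square. By (7), the mean square of the $d_{i,l}$ is at most $L\mathcal R$. These facts give (9) and the bound on $\mathcal M$.

Next, $a_j=(x_{i,k}-u_j)+(x_{i,0}-x_{i,k})-\beta a_i$. Taking root mean squares over $i,j,k$ and using strong convexity,
$$(1-\beta)\sqrt\Delta\le\sqrt{2\mathcal S/\mu}+\sqrt{\mathcal M}.$$
Since $\mu\mathcal M\le\mathcal R$, we get $\mu\Delta\lesssim\mathcal Z$. Condition (3) now bounds $\theta^2\Delta$.

Finally, inserting $\nabla f_i(x_{i,k})$ in the definition of $\mathcal W$ and using (7) gives $\mathcal W\le4L\mathcal S+2L\mathcal R$. ∎

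Put $\lambda=\theta/(2p)\le1/4$ and $\alpha=1-\theta/2$, and define the energy

$$P=v+\lambda\bar u,\qquad \Phi=\frac{\mathcal E}p+\frac{\|P\|^2}{2\alpha\tau}.$$

**Lemma 2 (Energy).** *For an absolute constant $A_0$,*
$$\mathbb E\Phi^+-\Phi\le-\frac\theta4\Phi-\frac\theta{4\tau}\|v\|^2-\frac{\mathcal Z}8+A_0\Big(\mathcal R+\frac{\tau\mathcal V}N\Big).$$

*Proof.* Each stored model is replaced with probability $p$. Expanding $f(x_{i,K})$ around $y$ and using (9),

$$\begin{aligned}
\frac{\mathbb E\mathcal E^+-\mathcal E}p
&=f(y)-\mathcal E-\langle G,\mathbb E\hat e\rangle+\frac1C\sum_i\mathbb EB_f(x_{i,K},y)\\
&\le f(y)-\mathcal E-\tfrac78\tau\|G\|^2+O(\mathcal R).
\end{aligned}\tag{11}$$

By (2), $P^+=P-\frac\theta2\hat v-\alpha\hat e$. Hence

$$\frac{\mathbb E\|P^+\|^2-\|P\|^2}{2\alpha\tau}
=-\frac{\theta\langle v,P\rangle}{2\alpha\tau}-\frac{\langle\mathbb E\hat e,P\rangle}\tau+\frac{\mathbb E\|\frac\theta2\hat v+\alpha\hat e\|^2}{2\alpha\tau}.\tag{12}$$

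For the first term, use $2\langle v,P\rangle=\|P\|^2+\|v\|^2-\lambda^2\|\bar u\|^2$ and $\|\bar u\|^2\le2\mathcal E/\mu$. By (3), this term is at most
$$-\frac\theta{4\alpha\tau}\big(\|P\|^2+\|v\|^2\big)+\frac\lambda2\mathcal E.$$

For the second term, the corrections $\bar h-h_i$ average to zero, so $\mathbb E\hat e/\tau=\frac1{CK}\sum_{i,k}\mathbb E\nabla f_i(x_{i,k})$. Also $P=\lambda y+\frac{1-\lambda}C\sum_j(y-u_j)$. Apply the identity
$$\langle\nabla f_i(x),y-q\rangle=f_i(y)-f_i(q)+B_{f_i}(q,x)-B_{f_i}(y,x)$$
at $x=x_{i,k}$, with $q=0$ and with $q=u_j$. Averaging gives
$$-\frac{\langle\mathbb E\hat e,P\rangle}\tau\le-f(y)+(1-\lambda)\mathcal E-(1-\lambda)\mathcal S+\mathcal R.$$

For the third term, use $\|a+b\|^2\le\frac54\|a\|^2+5\|b\|^2$ with $a=\alpha\tau G$. Since $\mathbb E\|\hat v\|^2\lesssim\Delta$, Lemma 1 bounds this term by
$$\tfrac58\tau\|G\|^2+O(\mathcal R+\tau\mathcal V/N+c\mathcal Z).$$

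Add (11) and (12). The terms $f(y)$ cancel, and $\mathcal E$ has coefficient $-\lambda/2=-\theta/(4p)$. The terms $-\frac34\mathcal S-\frac14\tau\|G\|^2+O(c\mathcal Z)$ are at most $-\mathcal Z/8+\mathcal R$ for small $c$. ∎

### A.3 Proof of Theorem 4

Define a random linear map on arrays by
$$(\mathsf Ab)_i=b_i+\beta_*\hat b-\mathbf 1_{i\in\mathcal N}(1+\beta_*)b_i.$$
It preserves the mean, because $p(1+\beta_*)=\beta_*$. Set $s_i^0=1$ and $s^+=\mathsf As$. Then $\bar s=1$ in every round.

**Bounded scalars.** Let $\ell=\Lambda/8\ge1$, $W=\lceil\ell/p\rceil\le2\ell/p$ and $\nu_t=\beta_*\hat s^t$. The variables $\mathbf 1_{\mathcal G_t}(\nu_t-\beta_*)$ are martingale differences bounded by $3p\Lambda$. By Azuma's inequality and a union bound, the following two statements hold except with probability $(CT+2T^2)e^{-\ell}\le\delta$.

- No client is absent for $W$ consecutive rounds.
- On each interval of at most $W$ rounds, these differences sum to at most $3p\Lambda\sqrt{2W\ell}\le6\sqrt p\,\ell\Lambda\le\Lambda/2$ in absolute value.

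Assume both statements, and assume $\mathcal G_t$. Let $t'\le t$ be the last round in which client $i$ was active. Then
$$s_i^{t+1}=-\beta_*s_i^{t'}+\sum_{l=t'}^t\nu_l.$$
If the client was never active, take $t'=0$ and replace the first term by $1$. In both cases the first term has size at most $1$, and the sum has at most $W$ terms. Thus
$$|s_i^{t+1}|\le1+\beta_*W+\Lambda/2\le1+3\ell+4\ell\le\Lambda.$$
Induction gives $\mathcal G_T$.

**Contraction of the residual.** Put $e_i'=e_i+\frac\theta{1-p}a_i$ and $q_i=\mathbf 1_{i\in\mathcal N}e_i'-\hat e'$. Equation (1) reads $a^+=\mathsf Aa+q$. Hence $\bar a^+=\bar a+\bar q$ and
$$r_i^+=(\mathsf Ar)_i+q_i-s_i^+\bar q.$$

Since $\bar r=0$, the array $\mathsf Ar$ is obtained by multiplying the active entries of $r$ by $-\beta_*$ and then centering. Its expected mean square is therefore at most $(1-p+p\beta_*^2)X\le(1-\frac34p)X$.

On $\mathcal G_t$ we have $|s_i^+|\le2\Lambda$. So the remaining terms have expected mean square $O(\Lambda^2)\big(\frac1C\sum_i\mathbb E\|e_i\|^2+\theta^2\Delta\big)$. Young's inequality with parameter $p/4$ gives (6). ∎

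### A.4 Removing the Cost of Personalization

In regime (B), let every $\mathcal G_t$ be the sure event.

**Lemma 3 (Corrector).** *There is an adapted process $\Xi=\Xi_1+\Xi_2$, initially zero, with $|\Xi_1|\le\Phi/2$ and $\Xi_2\ge0$ always, such that on $\mathcal G_t$,*
$$\mathbb E\Xi^+-\Xi\le-A_0\mathcal R-\frac p4\Xi_2+\frac\theta{4\tau}\|v\|^2+\frac{\mathcal Z}{16}+O(\Lambda^3\tau^2L\mathcal V).$$

*Proof in regime (B).* Let $Y=\frac1C\sum_i\|u_i-\bar u\|^2$. Since $x_{i,0}-y=-\beta(u_i-\bar u)$, smoothness gives $\mathcal R\lesssim L(p^2Y+\mathcal M)$.

For an active client, $u_i^+-\bar u=v-\beta(u_i-\bar u)-e_i$. Using $Y^+\le\frac1C\sum_i\|u_i^+-\bar u\|^2$ and $2\beta^2\le1/2$,
$$\mathbb EY^+\le(1-p/2)Y+4p(\|v\|^2+\mathcal M).$$
Take $\Xi_1=0$ and $\Xi_2=A_1LpY$ with $A_1$ a large absolute constant. Then
$$\mathbb E\Xi^+-\Xi\le-A_0\mathcal R-\tfrac p4\Xi_2+O(Lp^2\|v\|^2+L\mathcal M).$$
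The claim follows from $Lp^2\le c\theta/\tau$, $\tau L\le c$ and (10). ∎

*Proof in regime (A).* Let $\gamma=2p\Lambda$, so that $\gamma\Lambda\le2c$. On $\mathcal G_t$, Theorem 4 gives
$$x_{i,0}=x_i^\circ+\beta r_i,\qquad x_i^\circ=y+\gamma_iv,\qquad \gamma_i=\frac{\beta(s_i-1)}{1+\beta}\in[-\gamma,\gamma].$$
With $\mathcal U=p^2X+\mathcal M$, it follows that

$$\frac1C\sum_i\max_{k\le K}\mathbb E\|x_{i,k}-x_i^\circ\|^2\lesssim\mathcal U.\tag{13}$$

Define
$$y_\pm=y\pm2\gamma v,\qquad G_\pm=\nabla f(y_\pm),\qquad J=J_f(y_+,y_-),\qquad \Pi=f(y_-)-f(y_+).$$
We show that $J$ controls $\mathcal R$, and that the expected decrease of $\Pi$ controls $J$.

**Step 1: $J$ controls $\mathcal R$.** Let $g$ be $f_i$ or $f$, let $x=x_{i,k}$, and let $\phi=B_g(\cdot,y)\ge0$. By convexity and (8),
$$J_g(x,y)=\langle\nabla\phi(x),x-y\rangle\le\phi(2x-y)\le2\phi(y+2\gamma_iv)+4L\|x-x_i^\circ\|^2.$$
Both $y$ and $y+2\gamma_iv$ lie on the segment $[y_-,y_+]$. The derivative of $g$ along this segment is monotone, so $\phi(y+2\gamma_iv)\le J_g(y_+,y_-)$. Averaging and using (13),

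$$\mathcal R\lesssim J+L\mathcal U.\tag{14}$$

**Step 2: the rear endpoint.** Since $y_\pm=\bar u+(1\pm2\gamma)v$, recursion (2) gives

$$y_\pm^+-y_\pm=\big(p-(1\pm2\gamma)\theta\big)\hat v-\big(p+(1\pm2\gamma)(1-\theta)\big)\hat e.\tag{15}$$

Also $\hat v=\hat s\,v+(1+\beta)\hat r$. Hence $y_-^+=y_-+\chi v+z$, where $|\chi|\le\gamma$ and $\mathbb E\|z\|^2\lesssim\mathcal U$.

Fix $i$ and $k<K$, and let $\psi=B_{f_i}(\cdot,x_{i,k})\ge0$. This convex function differs from $f_i$ by an affine function. Therefore
$$B_{f_i}(y_-+\chi v,y_-)=B_\psi(y_-+\chi v,y_-)\le\psi(y_-+\chi v)+\psi(y_--\chi v).$$
Each point $y_-\pm\chi v$ is a convex combination of $\bar u$ and $x_i^\circ$. The weight on $\bar u$ is
$$\frac{\gamma_i+2\gamma\mp\chi}{1+\gamma_i}\in[0,5\gamma].$$
So each of the two values of $\psi$ is at most
$$5\gamma\,\psi(\bar u)+\psi(x_i^\circ)\le\frac{5\gamma}C\sum_j\psi(u_j)+\frac L2\|x_i^\circ-x_{i,k}\|^2.$$
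Average over $i$ and $k$, and use (8) and (13). This gives

$$\mathbb EB_f(y_-^+,y_-)\lesssim\gamma\mathcal S+L\mathcal U.\tag{16}$$

**Step 3: the decrease of $\Pi$.** By (15), $\mathbb E(y_\pm^+-y_\pm)=m_0\mp2\gamma m_1$, where
$$m_0=(p-\theta)v-(1+p-\theta)\mathbb E\hat e,\qquad m_1=\theta v+(1-\theta)\mathbb E\hat e.$$
Expand $f$ at $y_-$, and bound it below by its tangent at $y_+$:

$$\mathbb E\Pi^+-\Pi\le-\langle G_+-G_-,m_0\rangle+2\gamma\langle G_++G_-,m_1\rangle+\mathbb EB_f(y_-^+,y_-).$$

We have $\langle G_+-G_-,v\rangle=J/(4\gamma)$, $\|G_+-G_-\|^2\le LJ$ and $p-\theta\ge p/2$. So the first term is at most
$$-\frac J{16\Lambda}+2\sqrt{LJ\mathcal M}\le-\frac{3J}{64\Lambda}+64\Lambda L\mathcal M.$$

Next, $\|G_\pm\|\le\|G\|+\sqrt{LJ}$ by (7), and $\|m_1\|^2\lesssim\tau\mathcal Z$ by Lemma 1. So the second term is $O(\gamma\mathcal Z+\gamma J)$. Since $\gamma\le2c/\Lambda$, combining with (16) gives

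$$\mathbb E\Pi^+-\Pi\le-\frac J{32\Lambda}+O(\gamma\mathcal Z+Lp^2X+\Lambda L\mathcal M).\tag{17}$$

**Step 4: combining.** Set $\Xi_1=A_1\Lambda\Pi$ and $\Xi_2=A_2\Lambda LpX$. Both vanish initially. By (14), we can choose an absolute $A_1$ with $A_0\mathcal R\le\frac{A_1}{32}(J+L\mathcal U)$. Then (17) gives
$$\mathbb E\Xi_1^+-\Xi_1\le-A_0\mathcal R+O(c\mathcal Z+\Lambda Lp^2X+\Lambda^2L\mathcal M).$$
By (6) and (10),
$$\mathbb E\Xi_2^+-\Xi_2\le-\frac p4\Xi_2-\frac{A_2}4\Lambda Lp^2X+A_2\,O(\Lambda^3\tau L)(\mathcal Z+\tau\mathcal V).$$
Choose $A_2$ large enough to cancel the term in $X$. By (10) and $\Lambda^3\tau L\le c$, the remaining errors are $O(c\mathcal Z+\Lambda^3\tau^2L\mathcal V)$. This proves the stated inequality for small $c$.

It remains to bound $\Xi_1$. At every state, (3) gives
$$\|v\|^2\le2\|P\|^2+2\lambda^2\|\bar u\|^2\lesssim\tau\Phi.$$
Also $\|G_\pm\|\le\|\nabla f(\bar u)\|+2L\|v\|\lesssim\sqrt{L\Phi}$. Hence $|\Pi|\le4\gamma\|v\|\max_\pm\|G_\pm\|\lesssim\gamma\Phi$, and $|\Xi_1|\le O(c)\Phi\le\Phi/2$. ∎

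### A.5 Proofs of Theorems 1 and 2

Let $\Psi=\Phi+\Xi$, so that $\frac12\Phi+\Xi_2\le\Psi\le\frac32\Phi+\Xi_2$. Adding Lemmas 2 and 3 gives, on $\mathcal G_t$ and for an absolute constant $A_3$,

$$\mathbb E\Psi^+\le\Big(1-\frac\theta6\Big)\Psi-\frac{\mathcal Z}{16}+A_3\omega\tau\mathcal V.\tag{18}$$

Moreover $\mathcal E\le2p\Psi$, and (3) gives $p\Psi^0\le2f(w^0)$.

**Proof of Theorem 1.** Here $h=0$. Apply Assumption 3 at each $u_j$, compare with the gradients at $y$, and average over $j$:
$$\mathcal V\le\sigma_l^2/K+2\sigma_g^2+2L_g\mathcal E+2\mathcal W.$$
In (18), the contribution of $\mathcal W$ is $O(\tau L\mathcal Z)\le\mathcal Z/16$. The contribution of $\mathcal E$ is at most $4A_3p\omega\tau L_g\Psi\le\theta\Psi/12$. Thus, on $\mathcal G_t$,

$$\mathbb E\Psi^+\le(1-\theta/12)\Psi+O(\omega\tau\sigma^2).\tag{19}$$

The event $\mathcal G_t$ is determined before round $t$, we have $\mathcal G_{t+1}\subseteq\mathcal G_t$, and $\Psi\ge0$. So the unconditional expectations of $\mathbf 1_{\mathcal G_t}\Psi^t$ satisfy the same recursion. Unrolling it and multiplying by $2p$ proves (4). ∎

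**Proof of Theorem 2.** Define
$$h_i^\circ=\frac1C\sum_j\nabla f_i(u_j),\qquad H=\frac1C\sum_i\|h_i-h_i^\circ\|^2.$$
The mean square of $h_i^\circ-\nabla f_i(y)$ is at most $\mathcal W$. Hence

$$\mathcal V\le2H+O(L\mathcal Z+\sigma^2).\tag{20}$$

A refreshed control variate differs from $\nabla f_i(y)$ by $\frac1K\sum_k(\xi_{i,k}+d_{i,k})$. Therefore
$$\frac1C\sum_i\mathbb E\|h_i^+-h_i^\circ\|^2\le(1-p)H+O(p)(L\mathcal Z+\sigma^2).$$
The reference vectors move by
$$h_i^{\circ+}-h_i^\circ=\frac pN\sum_{j\in\mathcal N}\big(\nabla f_i(x_{j,K})-\nabla f_i(u_j)\big).$$
Insert $\nabla f_i(y)$, and use (7) together with $\frac1C\sum_iJ_{f_i}=J_f$. The expected mean square of this move is at most $2p^2(L\mathcal R+\mathcal W)\lesssim p^2L\mathcal Z$. Young's inequality with parameter $p/2$ gives

$$\mathbb EH^+\le(1-p/2)H+O(p)(L\mathcal Z+\sigma^2).\tag{21}$$

Let $\Psi'=\Psi+8A_3\omega\tau H/p$, and combine (18), (20) and (21). The terms in $H$ sum to $-2A_3\omega\tau H$, which is $-p/4$ times the added potential. The positive terms in $\mathcal Z$ are $O(\tau L\mathcal Z)\le\mathcal Z/16$. So $\Psi'$ satisfies (19).

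Since $H^0=\frac1C\sum_i\|\nabla f_i(w^0)\|^2$, we have $p\Psi'^0\lesssim D$. We conclude as in Theorem 1. ∎

**Proof of Corollary 1.** With the stated $\tau$, the last inequality in (3) is an equality. Also
$$\tau L=\frac{\kappa\theta^2}{cp},\qquad \frac{p\omega\tau}\theta=\frac1{c\mu}\Big(\frac\theta N+\frac{\Lambda^3\kappa\theta^3}{cp}\Big).$$
For large $A$, the first two terms of (5) give $\theta\le p/2$ and $\Lambda^3\tau L\le c$. The last two make $\mu Q\cdot p\omega\tau/\theta$ smaller than any prescribed absolute constant. This gives the condition on $L_g$ and makes the noise term in (4) contribute at most $\varepsilon/2$. The other term is $O(De^{-\iota})\le\varepsilon/2$.

In regime (B), the added term $p\kappa$ gives $\theta\le c^2/(p\kappa)$. This is equivalent to $\tau L\le c\theta/p^2$. ∎

### A.6 Proof of Theorem 3

Let $\rho=(1-\eta\mu)^K$ and $b=1-\rho$, so that $0<b\le\tau\mu$. The local maps are affine, and the corrections average to zero. Hence the conditional mean of $\hat e$ is $b(\bar u+v)$ for both methods. By (2), the unconditional mean of $(\bar u,v)$ evolves from $(w^0,0)$ by the matrix

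$$M=\begin{pmatrix}1-pb&p\rho\\-(1-\theta)b&(1-\theta)\rho\end{pmatrix}.$$

The sequence $\mathbb E\bar u^t$ obeys the characteristic recurrence of $M$, and its first ratio is $1-pb$. This ratio is not an eigenvalue, because both off-diagonal entries are nonzero. So every eigenvalue appears in the sequence, and $\varrho$ is the spectral radius of $M$. Direct calculation gives

$$\det(I-M)=pb,\qquad \operatorname{tr}(I-M)=(1+p)b+\theta\rho\ge\theta,\qquad \det M=(1-\theta)\rho.$$

The first identity places an eigenvalue within $\sqrt{pb}$ of $1$. This proves part 1.

If $\theta>0$, one eigenvalue of $I-M$ has modulus at least $\theta/2$. The other then has modulus at most $2pb/\theta$. This proves part 2.

If $\theta<0$ and $\eta$ is small, then $\det M>1$, so $\varrho>1$. Since $\mathbb E\bar u^{t+1}=(1-p)\mathbb E\bar u^t+p\,\mathbb Ew^{t+1}$, we must have $\limsup_t|\mathbb Ew^t|^{1/t}\ge\varrho$. This proves part 3. ∎

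## Appendix B. Proof of Generalization

**Proof of Corollary 2.** Apply Corollary 1 with $f_i=F_i$ and $\varepsilon=\Gamma\sigma_l^2/(\mu n)$, where $\Gamma\ge1$ is a logarithmic factor with $\Gamma\ge4A\iota$. In both cases of the corollary, $Q=NT/\Gamma$. Hence
$$\frac{A\iota Q}N\le\frac T4,\qquad \Big(\frac{\kappa Q}p\Big)^{1/3}\le(C\kappa T)^{1/3},\qquad \sqrt{\frac\kappa p}\le\sqrt{C\kappa}.$$
So (5) holds once $T$ exceeds $C/N+\sqrt{C\kappa}$ by a polylogarithmic factor. Convexity gives $F(\bar u^T)-\min F\le\mathcal E^T$. ∎
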